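# Nonexchangeable Conformal Prediction Without the Swap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full conformal prediction is classically justified by the symmetry of the fitting algorithm, which rules out fitting a model with more weight on recent data. Barber, Candès, Ramdas and Tibshirani lift this restriction by swapping the test point with a randomly chosen training point before the fit. We ask whether the algorithms that motivated the swap actually need it. For exchangeable data, they do not. Every weighted empirical risk minimizer that gives the test point the largest weight has coverage at least $1-\alpha$ with no swap. This holds at every sample size, for any loss, penalty and model class, and without convexity or stability. It also holds when a changepoint or a forgetting rate is fitted along with the model. The result follows from a stochastic comparison for the whole ordering of the fitted residuals, which we prove by a dimension count with Schubert polynomials. We extend the guarantee to drift and contamination, find the exact worst-case coverage for arbitrary fitting weights, and exhibit a form of drift under which the swap does help.

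## 1 Introduction

A forecaster who suspects that the data distribution is changing will usually discount old observations. We would like to put a distribution-free prediction interval around the resulting model, without changing how that model is fitted.

For example, suppose we observe $Z_i=(X_i,Y_i)$ for $i=1,\dots,n$ and want to predict $Y_N$ from $X_N$, where $N=n+1$ throughout. Given a hypothesized value of $Y_N$, exponentially weighted least squares solves

$$
\min_\beta\ \sum_{i=1}^N t_i\,(Y_i-X_i^\top\beta)^2,\qquad t_i=0.99^{N-i}.
$$

Full conformal prediction (Vovk et al., 2005) retains the hypothesized value unless its residual is among the largest. The usual proof of validity fails here even for i.i.d. data. Each point has its own fitting weight, or *tag*, $t_i$, so the residuals are not exchangeable.

### 1.1 Is the swap needed?

Barber et al. (2023) restore validity by drawing a random index $K$ and exchanging the tags of points $K$ and $N$. This works for every algorithm. However, the prediction set becomes random, and the test point is fitted as though it had been observed in the past. They point out that the swap can damage the fit, and leave open how to choose algorithms that tolerate it.

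There is a reason to hope that weighted regression needs no correction. The test point has the largest tag, so the fit should favor it. But changing the tags moves every residual, and for an unstable or nonconvex fit it can rearrange them drastically. It is not clear that favoring the test point controls the distribution of its rank.

### 1.2 Our contributions

We show that it does, with no loss in the coverage level. The result applies to a class of algorithms that we call *monotone minimizers*, which includes every penalized regression with nondecreasing tags.

To preview the guarantees, let $w_1,\dots,w_n\in[0,1]$ be fixed calibration weights, not all zero. Set $w_N=1$ and $\tilde w_i=w_i/\sum_{j=1}^N w_j$. Let $Z=(Z_1,\dots,Z_N)$, let $Z^i$ be this sequence with entries $i$ and $N$ exchanged, and define

$$
\Delta=\sum_{i=1}^n\tilde w_i\,\mathsf d_{\rm TV}(Z,Z^i).
$$

The *coverage gap* is $1-\alpha$ minus the coverage probability. The table compares upper bounds on this gap.

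| Data | With the swap, any algorithm (Barber et al., 2023) | Without the swap, monotone minimizers |
|---|---|---|
| Exchangeable | $0$ | $0$ |
| Monotone trend | $\Delta$ | $\Delta$ |
| Independent, drift $\epsilon$ per step, $w_i=\rho^{N-i}$ | $2\epsilon/(1-\rho)$ | $2\epsilon/(1-\rho)$ |
| Independent, contamination rate $\eta$ | $2\eta$ | $\alpha\eta/(1-\eta)$ |
| Arbitrary, $0<\Delta\le 1/e$ | $\Delta$ | $7(\Delta\log(1/\Delta))^{1/3}$ |

The last column comes from a stronger statement. For exchangeable data, the fitted residuals can be coupled with a uniformly random ranking so that *whenever a later point has a larger residual than an earlier one, it also has a larger rank*. This holds for all pairs at once. In this sense, no monotone minimizer is worse than a model fitted on separate data.

We also determine when the swap matters. For arbitrary tags, the worst-case cost of omitting it is exactly the loss of those calibration points whose tags exceed the test point's. For drift that leaves the test distribution and then returns to it, the gap without the swap can be of order $\sqrt\Delta$. So the last row of the table cannot be made linear in $\Delta$, although we do not determine its optimal exponent.

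## 2 Background and related work

We take all data spaces to be standard Borel and all fitted scores to be measurable, and we fix $\alpha\in(0,1)$. For a vector $r$, we write $r^{ij}$ for the result of exchanging entries $i$ and $j$, and $r^i=r^{iN}$.

**Weighted calibration.** For a score vector $r\in\mathbb R^N$, define

$$
p_w(r)=\sum_{i=1}^N\tilde w_i\,\mathbb 1\{r_i\ge r_N\}.
$$

Then $p_w(r)\le\alpha$ exactly when $r_N$ exceeds the $(1-\alpha)$-quantile of $\sum_i\tilde w_i\delta_{r_i}$.

We use three results of Barber et al. (2023). Their Theorem 2, in the split conformal case, states that every random vector $T\in[0,\infty)^N$ and every level $a>0$ satisfy

$$
\mathbb P\{p_w(T)\le a\}\le a+\sum_{i=1}^n\tilde w_i\,\mathsf d_{\rm TV}(T,T^i).\tag{1}
$$

Their Lemma 1 states that any sequence $T$ with independent entries satisfies

$$
\mathsf d_{\rm TV}(T,T^i)\le2\,\mathsf d_{\rm TV}(T_i,T_N).\tag{2}
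$$

Their Lemma 3 states that independent variables $B_i\sim\text{Bernoulli}(q_i)$ satisfy

$$
\mathbb E\left[\frac{1+\sum_{i\le n}w_i}{1+\sum_{i\le n}w_iB_i}\right]\le\frac{\sum_{i\le n}w_i}{\sum_{i\le n}w_iq_i}.\tag{3}
$$

**Nonsymmetric algorithms.** Existing guarantees for order-dependent fits either change the procedure or assume stability. The swap remains part of the method in the unified treatment of Barber and Tibshirani (2025). Another option is a permutation test that reevaluates the score on reordered data sets (see Zheng and Jin, 2026). Liang et al. (2026) analyze full conformal prediction with nonsymmetric algorithms under a stability assumption.

Two recent methods compare the test point with each training point under a different model, as the jackknife+ does (Barber et al., 2021). These are the tournament correction of Bhattacharyya et al. (2026) and the rolling method of Cheng et al. (2026). Both guarantee coverage $1-2\alpha$, and approach $1-\alpha$ under stability. They allow algorithms that we do not, such as one-step updates and stochastic gradient descent, respectively. For monotone minimizers, we obtain $1-\alpha$ from the uncorrected procedure.

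Closest in spirit is Chopra (2026), who identifies a direction of asymmetry that is conservative for scores depending on class counts. That proof shows that the prediction set contains a symmetric conformal set on every sample. Ours compares distributions instead.

**Further related work.** The monotonicity conditions below are forms of the "decreasing in transposition" property of Hollander et al. (1977). Their rank comparisons assume this property of the density of the variables being ranked, whereas we rank fitted residuals, whose law is not assumed to have it. Our counting argument adapts the triangular-matrix proofs of the skew Bollobás theorem (Frankl, 1982; Kalai, 1984; Alon, 1985). The polynomials we use are due to Lascoux and Schützenberger (see Macdonald, 1991), and their vanishing properties are well known (see Billey, 1999). To our knowledge, they have not previously been applied to fitted residuals.

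## 3 Conformal prediction with monotone minimizers

Let $\Theta$ be a set of models. Each $\theta\in\Theta$ has a real-valued score function $S_\theta(z)$, such as $|y-\mu_\theta(x)|$, and an objective $L_\theta:\mathbb R^N\to\mathbb R$. We require that moving a larger score to an earlier position does not increase the objective:

$$
L_\theta(r^{ij})\le L_\theta(r)\qquad\text{whenever } i<j\text{ and }r_i\le r_j.\tag{4}
$$

A **monotone minimizer** maps a data sequence $z=(z_1,\dots,z_N)$ to

$$
\hat\theta(z)=\arg\min_{\theta\in\Theta}L_\theta\big(S_\theta(z_1),\dots,S_\theta(z_N)\big).
$$

If there are several minimizers, it returns the least one in a fixed total order on $\Theta$, and we assume that this exists. The minimum-norm convention for least squares is an example. Some such rule is necessary, since otherwise a constant objective would admit every algorithm.

The model class, scores, objectives and order may all depend on the *unordered* data set. Thus symmetric preprocessing is allowed. Every deterministic symmetric algorithm is also a special case, in which $\Theta$ has one element.

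The main nonsymmetric examples are as follows.

- **Weighted regression.** For any nondecreasing function $\ell$ and any penalty $h$, take
$$
L_\theta(r)=\sum_{i=1}^Nt_i\,\ell(r_i)+h(\theta).\tag{5}
$$
Since $L_\theta(r)-L_\theta(r^{ij})=(t_j-t_i)(\ell(r_j)-\ell(r_i))$, condition (4) holds when $t_1\le\dots\le t_N$. This covers weighted least squares, ridge, lasso and kernel regression. Taking the score to be the loss covers every weighted empirical risk minimizer.

- **Adapting to changepoints.** Let $\theta=(\beta,T)$ and $L_\theta(r)=\sum_{i>T}\ell(r_i)+h(\beta,T)$, where $h$ charges for discarded observations. The changepoint is then fitted jointly with the model, on the same data.

- **Learning how fast to forget.** More generally, the tags in (5) may depend on $\theta$, provided they are nondecreasing in $i$ for each $\theta$.

Write $R(z)_i=S_{\hat\theta(z)}(z_i)$ for the fitted scores. The prediction set we study is

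$$
\widehat C_n(X_N)=\Big\{y:\ p_w\Big(R\big(Z_1,\dots,Z_n,(X_N,y)\big)\Big)>\alpha\Big\}.\tag{6}
$$

This is nonexchangeable full conformal prediction with the swap omitted. When $w_i\equiv1$, it is the original full conformal method. The weights $w_i$ need not be related to the tags.

**Freezing data points.** Suppose we hold the data outside a set of positions $G$ fixed. As a function of the remaining points, taken in their original order, the algorithm is again a monotone minimizer: the fixed scores are absorbed into $L_\theta$. We use this fact whenever we condition on part of the data.

## 4 Theory

### 4.1 Lower bounds on coverage

We say that $Z$ has a **monotone trend** in a real-valued statistic $\phi$ if it has a density $f$, with respect to a permutation-invariant $\sigma$-finite measure, such that

$$
f(z^{ij})\le f(z)\qquad\text{whenever } i<j\text{ and }\phi(z_i)\le\phi(z_j).\tag{7}
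$$

Exchangeable data satisfy (7) with $f\equiv1$ and $\phi\equiv0$. Section 4.4 gives nonexchangeable examples. The analyst does not need to know $\phi$.

**Theorem 1 (Coverage without the swap).** *For any monotone minimizer, if $Z$ is exchangeable, then the set (6) satisfies*

$$
\mathbb P\{Y_N\in\widehat C_n(X_N)\}\ge1-\alpha.
$$

*More generally, if $Z$ has a monotone trend, then the coverage is at least $1-\alpha-\Delta$.*

Behind this theorem is a comparison of orderings. Define the set of ascending pairs of a vector $r$ by

$$
\operatorname{Asc}(r)=\{(i,j):\ i<j,\ r_i<r_j\}.
$$

A family $\mathcal F$ of sets of pairs is *increasing* if it is closed under taking supersets.

**Theorem 2 (Comparison of fitted scores).** *Let $Z$ have a monotone trend in $\phi$. Let $U$ be the vector of ranks of $\phi(Z_1),\dots,\phi(Z_N)$, with ties broken uniformly at random. For any monotone minimizer and any increasing family $\mathcal F$,*

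$$
\mathbb P\{\operatorname{Asc}(R(Z))\in\mathcal F\}\le\mathbb P\{\operatorname{Asc}(U)\in\mathcal F\}.
$$

*In particular, for exchangeable data this holds with $U$ a uniformly random permutation.*

By Strassen's (1965) coupling theorem, an equivalent statement is that $\operatorname{Asc}(R(Z))\subseteq\operatorname{Asc}(U')$ almost surely for some $U'$ distributed as $U$. The comparison is sharp. If the values $\phi(Z_i)$ are distinct, the fixed score $\phi$ gives equality.

Next we allow drift in any direction, together with contamination.

**Theorem 3 (Drift and contamination).** *Suppose the $Z_i$ are independent, with $Z_N\sim Q_N$ and $Z_i\sim(1-\eta_i)Q_i+\eta_iQ_i'$ for $i\le n$, where the distributions $Q_i,Q_i'$ are arbitrary. Define*

$$
\epsilon_i=\sum_{j=i}^n\mathsf d_{\rm TV}(Q_j,Q_{j+1}),\qquad\bar\eta=\frac{\sum_{i\le n}w_i\eta_i}{\sum_{i\le n}w_i},
$$

*and assume $\bar\eta<1$. Then, for any monotone minimizer,*

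$$
\mathbb P\{Y_N\notin\widehat C_n(X_N)\}\le\frac{\alpha+2\sum_{i\le n}\tilde w_i\epsilon_i}{1-\bar\eta}.
$$

When $\epsilon_i\equiv0$, this is the multiplicative bound that Barber et al. (2023, Theorem 6) prove for symmetric algorithms only.

Finally, a small value of $\Delta$ is enough by itself, with no independence or trend.

**Theorem 4 (Arbitrary data).** *For any monotone minimizer and any distribution of $Z$ with $0<\Delta\le1/e$, the coverage gap of (6) is at most $7(\Delta\log(1/\Delta))^{1/3}$.*

### 4.2 When the swap matters

For fixed tags, Theorem 1 requires only that the test point have a largest tag, since the training points can be relabeled. The next result gives the exact cost of violating this condition.

**Theorem 5 (Arbitrary tags).** *Fix tags $t_1,\dots,t_N\ge0$ in any order, and let $H=\{i:t_i>t_N\}$. Over all exchangeable distributions and all minimizers of the form (5), the largest possible noncoverage probability of (6) is*

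$$
\mathbb P\Big\{\sum_{i\notin H}\tilde w_i\,\mathbb 1\{U_i\ge U_N\}\le\alpha\Big\},\tag{8}
$$

*where $U$ is a uniformly random permutation. This value is at most $\alpha/(1-\sum_{i\in H}\tilde w_i)$. It is attained by i.i.d. data and a convex objective.*

For $w_i\equiv1$, the value (8) is $\min\{1,\lfloor\alpha N\rfloor/(N-|H|)\}$. If $\alpha N$ is an integer, full conformal prediction is therefore valid for all weighted minimizers *if and only if* the test point has a largest tag.

The bound in Theorem 3 depends on the length of the path from $Q_i$ to $Q_N$. With the swap, only the distance between the endpoints matters. This difference cannot be removed.

**Theorem 6 (Drift that returns).** *Fix $\alpha\le1/2$ and $\gamma\in(0,1)$, and let $w_i\equiv1$. For each $N$, there are independent data and a minimizer of the form (5) with nondecreasing tags such that $\Delta\le2\alpha\gamma^2$, while*

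$$
\liminf_{N\to\infty}\ \textnormal{Coverage gap}\ \ge\ \alpha\gamma.
$$

In this example, Theorem 3 bounds the gap by $4\alpha\gamma$. Its dependence on path length is therefore sharp up to a constant.

### 4.3 Remarks on the theorems

**Training residuals are optimistic in rank.** Theorem 2 can also be read from the other end. Fit any weighted minimizer (5) to $n$ points with nonnegative tags, and regard a fresh point as occupying position 1 with tag zero. Suppose the $n+1$ points are exchangeable and their scores are distinct. Then the fresh score falls below the $k$th smallest training score with probability at most $k/(n+1)$. So an interval calibrated on training residuals never has higher coverage than one calibrated at the same rank on a holdout set of the same size.

**What is required of the score.** The objective must satisfy (4) in the same score that is used for calibration. A score can always be replaced by a strictly increasing function of itself. But the theorems make no claim about fitting with one loss and calibrating with an unrelated score. They also require exact minimization.

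**Overcoverage.** With the swap, coverage is also bounded above (Barber et al., 2023, Theorem 3). No such bound holds here. A flexible model with a large tag $t_N$ can interpolate the test point, which gives coverage one.

### 4.4 Examples

In each example the data points are independent.

**Monotone trends.** Suppose $Z_i\sim(1-\lambda_i)P+\lambda_iQ$ for arbitrary distributions $P,Q$ and nondecreasing $\lambda_i\in[0,1]$. Take $\phi=\mathsf dQ/\mathsf d(P+Q)$. Then $Z_i$ has density $g_i(\phi(z))$, where $g_i(a)=(1-\lambda_i)(1-a)+\lambda_ia$. Condition (7) holds because

$$
g_i(a)g_j(b)-g_i(b)g_j(a)=(\lambda_j-\lambda_i)(b-a).
$$

It also holds for densities proportional to $e^{\lambda_i\phi(z)}$ with nondecreasing $\lambda_i\in\mathbb R$, as in Gaussian regression with growing noise variance. In both cases the gap is at most $\Delta$.

**Bounded drift.** Suppose $\mathsf d_{\rm TV}(Z_i,Z_{i+1})\le\epsilon$ for all $i$, and take $w_i=\rho^{N-i}$ with $\rho\in(0,1)$. Theorem 3 bounds the gap by $2\epsilon\sum_i\tilde w_i(N-i)\le2\epsilon/(1-\rho)$.

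**Changepoints.** With the same weights, suppose the last $k\ge1$ training points have the test distribution and the earlier ones are arbitrary. Take $Q_i\equiv Q_N$ and $\eta_i=\mathbb 1\{i\le n-k\}$. Then $\bar\eta\le\rho^k$, and noncoverage is at most $\alpha/(1-\rho^k)$.

## 5 Proofs

We prove Theorems 1–3 here. The remaining proofs are in the Appendix.

### 5.1 Why single swaps are not enough

Consider (5) with $\ell$ strictly increasing and $t_i<t_N$. If the test score exceeds the $i$th score, exchanging the two points lowers the optimal objective. So two orderings that differ by this exchange cannot both have that property. An antisymmetry of this kind drives the tournament proof for the jackknife+.

Here, however, the comparisons are between orderings of the data, and each exchange changes the parity of the ordering. Antisymmetry alone would allow coverage to fail on all odd orderings, which is half of them. We will instead use every chain of exchanges that does not increase the objective. These chains are described by the Bruhat order.

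### 5.2 Background: Bruhat order and Schubert polynomials

Let $\Pi$ be the set of permutations of $\{1,\dots,N\}$. We compose permutations as functions and identify $\sigma$ with the vector $(\sigma(1),\dots,\sigma(N))$. For any vector $b$, write $b_\sigma=(b_{\sigma(1)},\dots,b_{\sigma(N)})$.

The *Bruhat order* is generated by the relations $\sigma<\sigma^{ij}$ for $(i,j)\in\operatorname{Asc}(\sigma)$. Its largest element is $v_0=(N,\dots,1)$. Let $s_j$ be the transposition of $j$ and $j+1$, so that $s_jv$ exchanges these two values in $v$. We use the following facts (Björner and Brenti, 2005, Chapters 1–2; the third is Proposition 2.2.7).

1. If $\sigma<\tau$, then $|\operatorname{Asc}(\tau)|<|\operatorname{Asc}(\sigma)|$.
2. Either $s_jv<v$ or $s_jv>v$. The first case occurs when $j+1$ precedes $j$ in $v$, and then $\operatorname{Asc}(s_jv)$ is $\operatorname{Asc}(v)$ with one pair added.
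3. If $v<\tau$, $v<s_jv$ and $s_j\tau<\tau$, then $v\le s_j\tau$.

For polynomials in $a=(a_1,\dots,a_N)$ and $b=(b_1,\dots,b_N)$, define

$$
\partial_jF(a;b)=\frac{F(a;b_{s_j})-F(a;b)}{b_j-b_{j+1}}.
$$

The *double Schubert polynomials* $F_v$, $v\in\Pi$, are determined by

$$
F_{v_0}(a;b)=\prod_{i+j\le N}(a_i-b_j),\qquad
\partial_jF_v=\begin{cases}F_{s_jv},&s_jv<v,\\0,&s_jv>v.\end{cases}\tag{9}
$$

This recursion is consistent because the operators $\partial_j$ square to zero and satisfy the braid relations (Macdonald, 1991, Chapters II and VI).

Fix an increasing family $\mathcal F$, and let

$$
\mathcal I=\{v\in\Pi:\operatorname{Asc}(v)\in\mathcal F\}.
$$

The next lemma collects two standard consequences of (9), with proofs for completeness.

**Lemma 1.** *Let $b\in\mathbb R^N$ have distinct entries.*

*(a) We have $F_v(b_v;b)\neq0$, and $F_v(b_\sigma;b)=0$ unless $\sigma\ge v$.*

*(b) The span of the polynomials $F_v(\,\cdot\,;b)$, $v\in\mathcal I$, does not change when the entries of $b$ are permuted.*

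*Proof.* For (a), we use downward induction on $v$, for all $b$ simultaneously. The product $F_{v_0}(b_\sigma;b)$ is nonzero exactly when $\sigma(i)>N-i$ for every $i$, that is, when $\sigma=v_0$.

For $v\ne v_0$, choose $j$ with $v'=s_jv>v$, and set $b'=b_{s_j}$. Since $b_\sigma=b'_{s_j\sigma}$, the recursion gives

$$
(b_j-b_{j+1})\,F_v(b_\sigma;b)=F_{v'}(b'_{s_j\sigma};b')-F_{v'}(b_\sigma;b).
$$

At $\sigma=v$, the induction hypothesis shows that the first term on the right is nonzero and the second is zero. For general $\sigma$, the right side vanishes unless $\sigma\ge v'$ or $s_j\sigma\ge v'$. The first possibility gives $\sigma>v$. The second gives $\sigma\ge v$: this is immediate if $\sigma>s_j\sigma$, and otherwise follows from fact 3 with $\tau=s_j\sigma$.

For (b), let $v\in\mathcal I$. We have

$$
F_v(\,\cdot\,;b_{s_j})=F_v(\,\cdot\,;b)+(b_j-b_{j+1})\,\partial_jF_v(\,\cdot\,;b).
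$$

Either $\partial_jF_v=0$, or $\partial_jF_v=F_{s_jv}$ with $s_jv<v$. In the latter case $s_jv\in\mathcal I$, by fact 2 and because $\mathcal F$ is increasing. So the span at $b_{s_j}$ is contained in the span at $b$. This holds for every $b$, and the $s_j$ generate $\Pi$. $\square$

### 5.3 A counting lemma

The following deterministic inequality is the main step. Call $A\subseteq\Pi$ a *lower set* if $\sigma\in A$ and $v\le\sigma$ imply $v\in A$.

**Lemma 2.** *Fix a monotone minimizer and a data sequence $z$, and let*

$$
E=\{\sigma\in\Pi:\operatorname{Asc}(R(z_\sigma))\in\mathcal F\}.
$$

*Then $|E\cap A|\le|\mathcal I\cap A|$ for every lower set $A$.*

*Proof.* We will attach a function to each element of $E\cap A$, show that these functions are linearly independent, and place them in a space of dimension at most $|\mathcal I\cap A|$.

All the sequences $z_\sigma$ have the same unordered data set, so they share the same model class, scores, objectives and tie-breaking order. Let $J(\theta,\sigma)$ be the objective value of $\theta$ on $z_\sigma$, and let $\theta_\sigma=\hat\theta(z_\sigma)$. Let $\pi_\theta(k)$ be the rank of $S_\theta(z_k)$ among $S_\theta(z_1),\dots,S_\theta(z_N)$, with ties broken by the index $k$. Set

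$$
v_\sigma=\pi_{\theta_\sigma}\sigma .
$$

This permutation ranks the entries of $R(z_\sigma)$, so $\operatorname{Asc}(R(z_\sigma))\subseteq\operatorname{Asc}(v_\sigma)$. In particular, $v_\sigma\in\mathcal I$ for every $\sigma\in E$.

**Step 1: a potential.** Compare the triples

$$
\kappa(\sigma)=\big(J(\theta_\sigma,\sigma),\ \theta_\sigma,\ |\operatorname{Asc}(v_\sigma)|\big)
$$

lexicographically, using the tie-breaking order in the second coordinate. We claim that

$$
\pi_{\theta_\sigma}\tau>v_\sigma\quad\Longrightarrow\quad\kappa(\tau)<\kappa(\sigma).\tag{10}
$$

By the definition of the Bruhat order, $\pi_{\theta_\sigma}\tau$ is reached from $\pi_{\theta_\sigma}\sigma$ by successively exchanging ascending pairs. Apply the same exchanges to the data, keeping the model $\theta_\sigma$ fixed. Each exchange moves a weakly larger score to an earlier position, so (4) gives

$$
J(\theta_\tau,\tau)\le J(\theta_\sigma,\tau)\le J(\theta_\sigma,\sigma).
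$$

If either inequality is strict, (10) follows. Otherwise $\theta_\sigma$ is also a minimizer on $z_\tau$, so $\theta_\tau\le\theta_\sigma$ in the tie-breaking order. If this too is an equality, then $v_\tau=\pi_{\theta_\sigma}\tau>v_\sigma$, and the third coordinate decreases by fact 1.

**Step 2: linear independence.** For $\sigma\in E\cap A$, define a function on $A$ by

$$
g_\sigma(\tau)=F_{v_\sigma}\big(\tau;\ \pi_{\theta_\sigma}^{-1}\big),
$$

where both permutations are read as vectors. For $b=\pi_{\theta_\sigma}^{-1}$, we have $\tau=b_{\pi_{\theta_\sigma}\tau}$. Lemma 1(a) therefore shows that $g_\sigma(\sigma)\ne0$, and that $g_\sigma(\tau)\neq0$ requires $\pi_{\theta_\sigma}\tau\ge v_\sigma$.

By (10), any $\tau\ne\sigma$ with $g_\sigma(\tau)\ne0$ has $\kappa(\tau)<\kappa(\sigma)$. List $E\cap A$ in nondecreasing order of $\kappa$. Then the matrix $(g_\sigma(\tau))_{\sigma,\tau\in E\cap A}$ is triangular with nonzero diagonal, so the functions $g_\sigma$ are linearly independent.

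**Step 3: dimension.** Let $e=(1,\dots,N)$. Since $v_\sigma\in\mathcal I$, Lemma 1(b) shows that every $g_\sigma$ lies in the span of the functions

$$
\tau\mapsto F_v(\tau;e),\qquad v\in\mathcal I.
$$

This span does not depend on which model was fitted. If $v\notin A$, then no $\tau\in A$ satisfies $\tau\ge v$, so the corresponding function vanishes on $A$ by Lemma 1(a). The span thus has dimension at most $|\mathcal I\cap A|$, and the lemma follows from Step 2. $\square$

### 5.4 Proof of Theorem 2

Break ties among the $\phi(Z_i)$ using independent uniform variables $\xi_i$. The pair $(Z,\xi)$ has density $f(z)$ with respect to a measure $\nu$ that is invariant under permuting the pairs $(z_i,\xi_i)$.

Let $\Omega$ be the region where $(\phi(z_1),\xi_1)<\dots<(\phi(z_N),\xi_N)$ lexicographically. Up to a null set, the permuted copies of $\Omega$ partition the sample space. For $(z,\xi)\in\Omega$, the rank vector $U$ at $(z_\sigma,\xi_\sigma)$ equals $\sigma$. Writing $E(z)$ for the set in Lemma 2, we obtain

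$$
\mathbb P\{\operatorname{Asc}(R(Z))\in\mathcal F\}=\int_\Omega\sum_{\sigma\in E(z)}f(z_\sigma)\,\mathsf d\nu,\qquad
\mathbb P\{\operatorname{Asc}(U)\in\mathcal F\}=\int_\Omega\sum_{\sigma\in\mathcal I}f(z_\sigma)\,\mathsf d\nu.
$$

On $\Omega$, condition (7) implies that $A_c=\{\sigma:f(z_\sigma)>c\}$ is a lower set for every $c\ge0$. By Lemma 2,

$$
\sum_{\sigma\in E(z)}f(z_\sigma)=\int_0^\infty|E(z)\cap A_c|\,\mathsf dc\le\int_0^\infty|\mathcal I\cap A_c|\,\mathsf dc=\sum_{\sigma\in\mathcal I}f(z_\sigma).
$$

Integrating over $\Omega$ completes the proof. $\square$

### 5.5 Proof of Theorem 1

We have $p_w(r)=1-\sum_{i:(i,N)\in\operatorname{Asc}(r)}\tilde w_i$. So the event $p_w(r)\le\alpha$ says that $\operatorname{Asc}(r)$ belongs to an increasing family. By Theorem 2 and (1),

$$
\mathbb P\{Y_N\notin\widehat C_n(X_N)\}\le\mathbb P\{p_w(U)\le\alpha\}\le\alpha+\sum_{i=1}^n\tilde w_i\,\mathsf d_{\rm TV}(U,U^i).
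$$

The laws of $U$ and $U^i$ arise by applying the same randomized ranking map to $Z$ and $Z^i$. Hence the last sum is at most $\Delta$, which is zero for exchangeable data. $\square$

### 5.6 Proof of Theorem 3

We construct a latent variable in which most of the data have a monotone trend, and freeze the rest.

Let $q_i$ be the density of $Q_i$ with respect to a common measure. Define

$$
m_i=\min_{i\le j\le N}q_j,\qquad M_i=\int m_i,
$$

and set $m_0=0$ and $M_0=0$. Then $m_1\le\dots\le m_N=q_N$. Also $q_N-m_i\le\sum_{j=i}^n(q_{j+1}-q_j)_+$, so $1-M_i\le\epsilon_i$.

Draw i.i.d. pairs $(Z_i',V_i)$ as follows. Let $V_i$ be uniform on $(0,1]$. Given $V_i\in(M_{k-1},M_k]$, draw $Z'_i$ with density proportional to $m_k-m_{k-1}$. The law of $Z'_i$ restricted to the event $V_i\le M_i$ then has density $m_i$.

Independently, draw $C_i\sim\text{Bernoulli}(\eta_i)$ for $i\le n$, set $C_N=0$, and let

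$$
G=\{i:C_i=0,\ V_i\le M_i\}.
$$

Note that $N\in G$. For $i\in G$, set $Z_i=Z'_i$. For $i\notin G$, draw $Z_i$ from $Q'_i$ if $C_i=1$, and with density proportional to $q_i-m_i$ if $C_i=0$. The resulting sequence $Z$ has the required distribution.

Condition on $C$, $G$ and $(Z_i)_{i\notin G}$. The pairs $(Z_i,V_i)$, $i\in G$, are then independent. Their densities with respect to the common law of $(Z'_i,V_i)$ are $\mathbb 1\{v\le M_i\}/M_i$. For $i<j$ and $v_i\le v_j$,

$$
\mathbb 1\{v_j\le M_i,\ v_i\le M_j\}\le\mathbb 1\{v_i\le M_i,\ v_j\le M_j\},
$$

so these pairs have a monotone trend in $v$.

Noncoverage implies $\sum_{i\in G}\tilde w_i\mathbb 1\{R(Z)_i\ge R(Z)_N\}\le\alpha$. Apply Theorem 2 to this event, with the points outside $G$ frozen and with scores that ignore $V_i$. Averaging over everything except $C$ gives

$$
\mathbb P\{Y_N\notin\widehat C_n(X_N)\mid C\}\le\mathbb P\Big\{\sum_{i=1}^N\tilde w_i(1-C_i)\,\mathbb 1\{T_i\ge T_N\}\le\alpha\ \Big|\ C\Big\},
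$$

where $T_i=V_i\mathbb 1\{V_i\le M_i\}$, and we have used $T_N=V_N>0$.

The $T_i$ are independent of each other and of $C$, and $\mathsf d_{\rm TV}(T_i,T_N)\le1-M_i\le\epsilon_i$. Let $\Gamma=\sum_{i=1}^N\tilde w_i(1-C_i)$. Apply (1) and (2) with weights $w_i(1-C_i)$ and level $\alpha/\Gamma$. This bounds the last probability by

$$
\frac{\alpha+2\sum_{i\le n}\tilde w_i\epsilon_i}{\Gamma}.
$$

Finally, (3) gives $\mathbb E[1/\Gamma]\le1/(1-\bar\eta)$. $\square$

## 6 Discussion

Full conformal prediction does not require a symmetric algorithm. It is enough that the algorithm minimize an objective that cares at least as much about later points as about earlier ones. Recency-weighted regression, with or without a jointly fitted changepoint, can therefore be conformalized deterministically. The resulting set has coverage at least $1-\alpha$ under exchangeability and remains robust to trends, gradual drift and contamination. The swap is still useful for other algorithms, for limiting overcoverage, and for drift that reverses itself.

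Several questions remain. Theorems 4 and 6 place the worst-case gap for arbitrary data between orders $\Delta^{1/2}$ and $(\Delta\log(1/\Delta))^{1/3}$, and we have not closed this interval. Our bounds use distances between data distributions, whereas the swap also admits a bound in terms of residuals. We have not compared the widths of the two prediction sets, nor treated approximate minimizers.

## References

Alon, N. (1985). An extremal problem for sets with applications to graph theory. *J. Combin. Theory Ser. A* 40, 82–89.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49, 486–507.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51, 816–845. Results are numbered as in arXiv:2202.13415.

Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.

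Bhattacharyya, A., Zhang, B. and Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

Billey, S. C. (1999). Kostant polynomials and the cohomology ring for $G/B$. *Duke Math. J.* 96, 205–224.

Björner, A. and Brenti, F. (2005). *Combinatorics of Coxeter Groups*. Springer.

Cheng, C., Liang, R. and Barber, R. F. (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.

Chopra, R. (2026). Calibration count reuse: validity does not determine efficiency. arXiv:2609.25138.

Frankl, P. (1982). An extremal problem for two families of sets. *European J. Combin.* 3, 125–127.

Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* 5, 722–733.

Kalai, G. (1984). Intersection patterns of convex sets. *Israel J. Math.* 48, 161–174.

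Liang, J., Ren, Z. and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

Macdonald, I. G. (1991). *Notes on Schubert Polynomials*. Publications du LaCIM 6, Université du Québec à Montréal.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Zheng, M. and Jin, Y. (2026). Online selective conformal prediction with asymmetric rules: a permutation test approach. arXiv:2602.10018.

## Appendix: Additional proofs

### A.1 Proof of Theorem 4

We replace the calibration weights by sparse random weights, whose support is nearly exchangeable. Set

$$
\delta=(\Delta\log(1/\Delta))^{1/3}<1,\qquad m=\log(1/\Delta)/\delta^2.
$$

Since $\log(1/\Delta)\ge1$, we have $1/m\le\delta$, $e^{-m\delta^2/3}\le\delta$ and $m\Delta=\delta$.

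Define weights $\omega_i$, independently of each other and of $Z$. For $i\le n$, set $\omega_i=\tilde w_i$ if $\tilde w_i\ge1/m$. Otherwise, let $\omega_i$ equal $1/m$ with probability $m\tilde w_i$, and zero with the remaining probability. Set $\omega_N=\max\{\tilde w_N,1/m\}$, so that $w'_i=\omega_i/\omega_N\in[0,1]$.

For $i\le n$, the variables $\omega_i-\tilde w_i$ are centered, are bounded in absolute value by $1/m$, and have total variance at most $1/m$. By Bernstein's inequality, their sum over any fixed set exceeds $\delta$ with probability at most $e^{-m\delta^2/3}\le\delta$. The same bound holds for falling below $-\delta$.

Condition on any $Z$ with $p_w(R(Z))\le\alpha$. With probability at least $1-2\delta$,

$$
\sum_{i=1}^N\omega_i\mathbb 1\{R(Z)_i\ge R(Z)_N\}\le\alpha+2\delta\qquad\text{and}\qquad\sum_{i=1}^N\omega_i\ge1-\delta.
$$

On this event, $p'=p_{w'}(R(Z))$ satisfies $(1-\delta)p'\le\alpha+2\delta$. As $p'\le1$, it follows that $p'\le\alpha+3\delta$. Hence

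$$
\mathbb P\{p_w(R(Z))\le\alpha\}\le2\delta+\mathbb P\{p_{w'}(R(Z))\le\alpha+3\delta\}.\tag{11}
$$

Now condition on $\omega$, and let $G=\{i:\omega_i>0\}$. Obtain $\widetilde Z$ from $Z$ by uniformly permuting the entries in $G$. Given the other entries, those in $G$ are exchangeable. So Theorem 1, with the other entries frozen, gives

$$
\mathbb P\{p_{w'}(R(\widetilde Z))\le\alpha+3\delta\mid\omega\}\le\alpha+3\delta.
$$

Every permutation of $G$ is a product of transpositions $(i\ N)$ in which each $i\in G\setminus\{N\}$ appears at most twice. Indeed, a cycle through $N$ uses each of its other indices once. Any other cycle can be written as

$$
(i_1\cdots i_k)=(i_1\,N)(i_k\,N)\cdots(i_2\,N)(i_1\,N).
$$

The function $\sigma\mapsto\mathsf d_{\rm TV}(Z,Z_\sigma)$ is subadditive under composition, because total variation is invariant under permuting coordinates. By convexity, for fixed $G$,

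$$
\mathsf d_{\rm TV}(Z,\widetilde Z)\le2\sum_{i\in G\setminus\{N\}}\mathsf d_{\rm TV}(Z,Z^i).
$$

Since $\mathbb P\{i\in G\}\le m\tilde w_i$ for $i\le n$, the right side has expectation at most $2m\Delta=2\delta$. The last probability in (11) is therefore at most $\alpha+5\delta$, and noncoverage is at most $\alpha+7\delta$. $\square$

### A.2 Proof of Theorem 5

Condition on $(Z_i)_{i\in H}$ and freeze these points. The remaining points are exchangeable. List them in nondecreasing order of their tags, with the test point last. Noncoverage implies

$$
\sum_{i\notin H}\tilde w_i\mathbb 1\{R(Z)_i\ge R(Z)_N\}\le\alpha,
$$

and Theorem 2 bounds the probability of this event by (8). The stated bound on (8) follows from (1) with weights $w_i\mathbb 1\{i\notin H\}$.

To attain (8), let all the $X_i$ and $Y_i$ be independent and uniform on $[0,1]$. Choose $\lambda>t_N$ such that $\lambda<t_i$ for all $i\in H$. Over finitely supported functions $\mu$, minimize

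$$
\sum_{i=1}^Nt_i\,|Y_i-\mu(X_i)|+\lambda\sum_x|\mu(x)|.
$$

Almost surely the $X_i$ are distinct, and the unique minimizer has $\mu(X_i)=Y_i\mathbb 1\{i\in H\}$. The residuals are zero on $H$ and i.i.d. uniform elsewhere, so the noncoverage probability equals (8). $\square$

### A.3 Proof of Theorem 6

We identify each data point with a number in $[0,1]$. Let $c=1-\alpha$ and $I=(c-\alpha\gamma,\,c]$. Let $W$ consist of the last $\lceil\gamma N\rceil$ positions, and use the sliding-window tags $t_i=\mathbb 1\{i\in W\}$.

Draw $V_1,\dots,V_N$ independently and uniformly from $[0,1]$. Set $Z_i=V_i\mathbb 1\{V_i\notin I\}$ for $i\in W\setminus\{N\}$, and $Z_i=V_i$ otherwise. Thus values in $I$ disappear during the window and return at test time. By (2), $\Delta\le2\alpha\gamma^2$. The path lengths in Theorem 3 satisfy $\epsilon_i\le2\alpha\gamma$.

The models are a default model $\circ$ and the finite subsets $B$ of $(c,1]$. In (5), take $\ell(r)=r$ and

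$$
\begin{aligned}
S_\circ(z)&=z+\mathbb 1\{z>c-\alpha\gamma\},&h(\circ)&=0,\\
S_B(z)&=z+\mathbb 1\{z>c\}-2\cdot\mathbb 1\{z\in B\},&h(B)&=\tfrac12+\big(2-\tfrac1{3N}\big)|B|.
\end{aligned}
$$

Let $B^*=\{Z_i:i\in W\}\cap(c,1]$. Almost surely, the objective of $B$ minus that of $\circ$ is

$$
\tfrac12-\mathbb 1\{Z_N\in I\}-\tfrac1{3N}|B\cap B^*|+\big(2-\tfrac1{3N}\big)|B\setminus B^*|.
$$

The unique minimizer is therefore $B^*$ if $Z_N\in I$, and $\circ$ otherwise.

Condition on $Z_N=z$. If $z>c$, the fitted score $S_\circ$ is strictly increasing, so $p_w(R(Z))\to1-z<\alpha$ in probability.

If $z\in I$, the test score is $z$, and every other point in the window has a smaller score. A point outside the window has score at least $z$ exactly when its value is at least $z$, almost surely. So, in probability,

$$
p_w(R(Z))\to(1-\gamma)(1-z)\le(1-\gamma)(1+\gamma)\alpha<\alpha.
$$

In both cases, coverage fails with probability tending to one. The two cases have total probability $\alpha+\alpha\gamma$, and dominated convergence completes the proof. $\square$
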